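# Sharp Bounds on the Supply Paradox in Lossy Tullock Games with Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a lossy Tullock contest, the forfeited part of a stage's profit decreases with total participation. We ask whether this property survives strategic play, that is, whether larger budgets always reduce the loss at equilibrium. They need not, and we determine the worst case for constant fictitious participations. With one budget per player, concave participation functions and stage-independent unit costs, the profit captured before costs falls by a factor of at most $1+(\sigma-\frac12)_+^2\le\frac54$, where $\sigma$ is the largest initial market share at any stage. For Blotto games, we show that only stages served by the largest player alone can suffer, and for equal stage costs we find the exact worst case for every initial budget vector. For linear participation functions and convex feasible sets that scale with the budgets, as in open-loop fleet scheduling, the cost-free worst case is $\frac43$, even when all market shares are small. We also extend the last two bounds to welfare under stage-dependent linear costs.

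## I. Introduction

Maljkovic, Nilsson and Geroliminis [1], [2] introduced resource-splitting games in which part of each stage's profit is lost when the players supply too little. In their ride-hailing application, the stages are regions or time intervals, the resources are vehicles, and the loss is abandoned demand. The model requires every stage loss to decrease with the participation at that stage. A regulator who licenses more vehicles, however, does not choose where they go. This raises a question with no counterpart in contests that always award the whole prize: *can more supply increase the total loss at equilibrium, and by how much?* We call such an increase the *supply paradox*. It is not a negligible effect. In an example in Section V, doubling the number of vehicles reduces the served demand by about 12%.

The ingredients of the paradox are classical. Dixit [3] observed that the favorite in a contest answers greater rival effort with greater effort, and Bulow, Geanakoplos and Klemperer [4] showed how a firm transmits shocks between its markets. Xu, Zenou and Zhou [5] study the propagation of shocks in networks of contests. In nonatomic routing, Fisk [6] found that more demand can lower the total travel cost, whereas loads are monotone in the demands for singleton and matroid strategy sets [7], [8]. Chen and Geroliminis [9] examine numerically how the division of a fixed total fleet affects the served demand. None of these works bounds the effect considered here. For cost-free games, Vetta's price-of-anarchy argument [10] gives a factor of 2, which is the best earlier bound we know of.

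The closest work is that of Harks and von Falkenhausen [11], whose worst-case view of comparative statics we adopt. They prove that positive price shocks reduce total profit by at most 25% in multimarket Cournot games with affine prices and convex costs. Their analysis uses the fact that all market prices move in the same direction. The corresponding property fails in lossy Tullock games, and its failure is what we have to quantify. Our contributions, all for constant fictitious participations, are the following:

- For one budget per player, concave participation functions and stage-independent unit costs, we give sharp bounds on the fall of the captured profit and on the growth of each stage loss. Both depend only on the largest initial market share. At most 20% of the captured profit can disappear, and none can unless some player holds more than half of a stage.
- For the Blotto games of [1], we prove that only stages monopolized by the largest player can suffer. With equal stage costs, the captured profit falls by a worst-case factor of exactly $1+\frac14(1-\sqrt\delta)_+^2$, where $\delta$ is the ratio of the other players' combined initial budget to the largest one.
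- For linear participation functions and convex feasible sets proportional to the budgets, we prove that the cost-free worst case is exactly $\frac43$. It is approached by open-loop Receding Horizon games with vanishing market shares.

Section II sets up the model, and Section III treats budget constraints. Section IV covers Blotto and Receding Horizon games, Section V gives the matching instances, and Section VI concludes.

*Notation:* We write $\mathbb Z_K=\{0,\dots,K-1\}$ and $z_+=\max\{z,0\}$, and $\mathbf 1$ is the all-ones vector. A prime always marks a quantity after the supply has grown, never a derivative.

## II. Supply Expansions in Lossy Markets

### A. Lossy Tullock games

Each player $i\in\mathcal I=\{1,\dots,N\}$ chooses $\mathbf x_i=(x_{i,k})_{k\in\mathbb Z_K}\in\mathcal X_i$, where $x_{i,k}\in\mathbb R_+^m$, and participates in stage $k$ at level $\phi_{i,k}=\phi_{i,k}(x_{i,k})$. Stage $k$ has a potential profit $W_k>0$ and a constant fictitious participation $\varepsilon_k>0$. Let
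$$\Phi_k=\sum_{i\in\mathcal I}\phi_{i,k},\qquad t_k=\Phi_k+\varepsilon_k,\qquad s_{i,k}=\frac{\phi_{i,k}}{t_k},\qquad s_{0,k}=\frac{\varepsilon_k}{t_k}.$$
We call $s_{i,k}$ the *market share* of player $i$. The index $0$ denotes the fictitious player, so the shares at each stage sum to one. Player $i$ pays a linear cost $C_i=c_i^T\mathbf x_i$ and maximizes
$$\mathbf u_i=\sum_kW_ks_{i,k}-C_i.\tag{1}$$
The *stage loss* is $\Psi_k=W_ks_{0,k}$. The *captured profit* is $P=\sum_kP_k$, where $P_k=W_k-\Psi_k$, and the *welfare* is $\mathrm{Welf}=P-\sum_iC_i$.

**Assumption 1.** Every $\mathcal X_i$ is nonempty, compact and convex. Every $\phi_{i,k}:\mathbb R^m_+\to\mathbb R_+$ is continuous and concave, with $\phi_{i,k}(0)=0$.

We maintain this assumption throughout. Each profit is then continuous and concave in the player's own strategy, so a Nash equilibrium (NE) exists [12, Th. 1]. Our upper bounds hold for every choice of equilibria. The marginal payoff of participation is
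$$M_{i,k}=\frac{W_k(1-s_{i,k})}{t_k}>0.\tag{2}$$

**Lemma 1 (Linearization).** *A joint strategy is a NE if and only if each $\mathbf x_i$ maximizes $\mathbf z\mapsto\sum_kM_{i,k}\phi_{i,k}(z_k)-c_i^T\mathbf z$ over $\mathcal X_i$, with the $M_{i,k}$ held fixed.*

*Proof:* The stage payoff is concave and increasing in the player's own participation, with slope $M_{i,k}$ at the current point. This gives sufficiency. For necessity, move from $\mathbf x_i$ to $(1-\tau)\mathbf x_i+\tau\mathbf z$. By concavity, the participation at stage $k$ changes by at least $\tau(\phi_{i,k}(z_k)-\phi_{i,k}(x_{i,k}))$. The profit cannot increase, and dividing by $\tau\downarrow0$ gives the claim. ∎

### B. Comparing two equilibria

Below, the sets $\mathcal X_i$ depend on budgets $R_i\ge0$.

**Definition 1 (Supply expansion).** A supply expansion replaces the budgets by $R_i'\ge R_i$, $i\in\mathcal I$. The case $R_i=0<R_i'$ represents entry.

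We fix a NE before and a NE after the expansion, and set
$$\Delta_{i,k}=\phi'_{i,k}-\phi_{i,k},\qquad r_{i,k}=\frac{M'_{i,k}}{M_{i,k}},\qquad\theta_k=\frac{t_k}{t_k'}=\frac{\Psi_k'}{\Psi_k}.$$
When a single stage is considered, we drop $k$ and write $b_i=s_{i,k}$ and $a_i=s'_{i,k}$ for the shares before and after. Then
$$a_0=\theta b_0,\qquad r_i=\theta\,\frac{1-a_i}{1-b_i},\qquad P_k-P_k'=W(a_0-b_0),\tag{3}$$
$$\frac{M_i'\Delta_i}{W}=(1-a_i)(a_i-\theta b_i)=a_i(1-a_i)-r_ib_i(1-b_i).\tag{4}$$

## III. Games with Budget Constraints

**Definition 2 (Budget game).** In a budget game, $\mathcal X_i=\{\mathbf x_i\ge0\mid\mathbf 1^T\mathbf x_i\le R_i\}$ and $C_i=\gamma_i\mathbf 1^T\mathbf x_i$ with $\gamma_i\ge0$. In these games, we also allow an expansion to lower the unit costs to $\gamma_i'\in[0,\gamma_i]$.

The participation functions may differ across players and stages. This covers unequal efficiencies, Tullock exponents up to one, and restricted access, which corresponds to $\phi_{i,k}\equiv0$.

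As in smoothness arguments for the price of anarchy [13], we will add equilibrium inequalities and estimate the sum stage by stage. Here, however, each player needs its own weight, which depends on both equilibria through
$$\rho_i=\max\{r_{i,k}\mid\Delta_{i,k}<0\}.$$
We put $\rho_i=0$ if this set is empty, and $\rho^*=\max_i\rho_i$.

**Lemma 2.** *In a budget game, every player $i$ satisfies the following.*

1. *If $\Delta_{i,k}>0$, then $r_{i,k}\ge\rho_i$.*
2. *If $\rho_i>1$, then $\sum_kM'_{i,k}\Delta_{i,k}\ge0$.*

*Proof:* We may assume that some $\Delta_{i,l}$ is negative. Then $R_i>0$, so Slater's condition holds in both games. By Lemma 1 and Lagrange duality, there is $\nu\ge\gamma_i$ such that every $x_{i,k}$ maximizes $M_{i,k}\phi_{i,k}(z)-\nu\mathbf 1^Tz$ over $\mathbb R_+^m$. The same holds after the expansion with some $\nu'\ge\gamma_i'$, and $\nu'=\gamma_i'$ unless the new budget is exhausted. With $d_k=\mathbf 1^T(x'_{i,k}-x_{i,k})$, we obtain
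$$M_{i,k}\Delta_{i,k}\le\nu d_k,\qquad M'_{i,k}\Delta_{i,k}\ge\nu'd_k.\tag{5}$$
If $\Delta_{i,k}>0$, then $\nu>0$, and (5) gives $(r_{i,l}-\nu'/\nu)\Delta_{i,l}\ge0$ for all $l$. Hence $r_{i,k}\ge\nu'/\nu\ge\rho_i$.

If stage $l$ attains $\rho_i>1$, then $d_l<0$ by (5), and $\nu'd_l\le M'_{i,l}\Delta_{i,l}<M_{i,l}\Delta_{i,l}\le\nu d_l$. Thus $\nu'>\nu\ge\gamma_i'$. The new budget is therefore exhausted, so $\sum_kd_k\ge0$. Summing the second inequality in (5) completes the proof. ∎

Let $\sigma<1$ be the larger of $\frac12$ and the largest initial market share $\max_{i\in\mathcal I,k}s_{i,k}$. Define
$$\kappa=4\sigma(1-\sigma),\qquad\eta=\bigl(\sigma-\tfrac12\bigr)^2=\frac{1-\kappa}4.$$

**Lemma 3 (Maximum principle).** *In a budget game, the following hold.*

1. *If $\theta_k>1$, then $\theta_k<\rho^*$.*
2. *If a stage has $\theta\le1$, $\Delta_i>0$ and $r_i>1$, then $a_i<b_i$, $b_i>\frac12$ and $r_i<1/\kappa$.*
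3. *If $\rho^*>1$, then $\rho^*<1/\kappa$.*

*Proof:* 1) Since $a_0>b_0$, some $j\in\mathcal I$ has $a_j<b_j$. By (3) and (4), $\Delta_j<0$ and $\rho_j\ge r_j>\theta$.

2) Equation (3) gives $a_i<b_i$, and (4) gives $a_i(1-a_i)>r_ib_i(1-b_i)>b_i(1-b_i)$. Hence $\frac12<b_i\le\sigma$. It follows that $b_i(1-b_i)\ge\kappa/4$, and so $\frac14>r_i\kappa/4$.

3) Let $\rho_i=\rho^*>1$. Player $i$ withdraws from some stage, so Lemma 2 provides a stage with $\Delta_i>0$ and $r_i\ge\rho^*$. If $\theta>1$ there, then $a_i>b_i$ and $r_i<\theta<\rho^*$, a contradiction. Thus $\theta\le1$, and part 2 applies. ∎

By Lemma 3, every $\rho_i$ lies in the domain of the nondecreasing weight function
$$\psi(r)=\begin{cases}0,&0\le r\le1,\\[1mm]\dfrac{1-\kappa}{1-\kappa r},&1<r<1/\kappa.\end{cases}\tag{6}$$

**Lemma 4 (Stage inequality).** *At every stage of a budget game, the numbers $T_i=\psi(\rho_i)M_i'\Delta_i/W$ satisfy*
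$$a_0-b_0+\sum_{i\in\mathcal I}T_i\le\eta(1-a_0).\tag{7}$$

*Proof:* Denote the left side by $H$.

*Case $\theta\le1$.* Here $a_0\le b_0$, so we may assume that some $T_i$ is positive. Such a player has $\Delta_i>0$ and $r_i\ge\rho_i>1$. By Lemma 3, $b_i>\frac12$, so this player is unique.

Put $A=a_i(1-a_i)$, $B=b_i(1-b_i)$ and $Q=A-B$. Then $\kappa/4\le B<A\le\frac14$, so $0<Q\le\eta$. Moreover,
$$(1-\kappa r_i)Q-(1-\kappa)(A-r_iB)=(r_i-1)(B-\kappa A)\ge0,$$
and hence $T_i\le\psi(r_i)(A-r_iB)\le Q$. Since $\theta b_i<a_i<b_i$, we also have
$$Q=(b_i-a_i)(a_i+b_i-1)\le b_i-a_i\le1-\theta.$$
Thus $Qa_0\le(1-\theta)b_0=b_0-a_0$, which yields $H\le Q(1-a_0)\le\eta(1-a_0)$.

*Case $\theta>1$.* By Lemma 3, $\theta<1/\kappa$, and so $\psi(\theta)\ge1$. Let $\mathcal J=\{i\in\mathcal I\mid a_i<b_i\}$ and $e_i=b_i-a_i$.

For $i\in\mathcal I\setminus\mathcal J$, we have $T_i\le\psi(\theta)(a_i-b_i)$. Indeed, either $\Delta_i\le0$, or $\rho_i\le r_i\le\theta$ by Lemma 2 and (3). Since the shares sum to one,
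$$a_0-b_0+\sum_{i\in\mathcal I\setminus\mathcal J}T_i\le\psi(\theta)\sum_{i\in\mathcal J}e_i.$$
For $i\in\mathcal J$, we have $\Delta_i<0$, $\theta<r_i\le\rho_i$ and $1-a_i\ge b_0$. Therefore
$$T_i\le-\psi(r_i)(1-a_i)\bigl(e_i+(\theta-1)b_i\bigr)\le-\psi(r_i)(1-a_i)e_i-b_i(a_0-b_0).$$
Together, these estimates give
$$H\le\sum_{i\in\mathcal J}E_i-(a_0-b_0)\sum_{i\in\mathcal J}b_i,\qquad E_i=e_i\bigl[\psi(\theta)-\psi(r_i)(1-a_i)\bigr].\tag{8}$$
Fix $i\in\mathcal J$ and drop the index. Using $r-\theta=\theta e/(1-b)$, define
$$\xi=1-\frac{\psi(\theta)}{\psi(r)}=\frac{\kappa\theta e}{(1-\kappa\theta)(1-b)}\in(0,1),\qquad y=\frac{a-\xi}{1-\xi}\le a.$$
Then $E=e\psi(\theta)y$ and $e/(1-\kappa\theta)=e+\xi(1-b)=(1-\xi)(b-y)$. Consequently,
$$E=4\eta(1-\xi)\,y(b-y)\le\min\{\eta b^2,\,4\eta ab\}.\tag{9}$$
If $b_i\le\frac14$ for all $i\in\mathcal J$, then (8) and (9) give $H\le\eta\sum_{i\in\mathcal J}a_i\le\eta(1-a_0)$. Otherwise, $\sum_{i\in\mathcal J}b_i>\frac14\ge\eta$, and they give $H\le\eta(1-b_0)-\eta(a_0-b_0)=\eta(1-a_0)$. ∎

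**Theorem 1 (Market-share bounds).** *For every supply expansion of a budget game,*
$$P\le\Bigl(1+\bigl(\sigma-\tfrac12\bigr)^2\Bigr)P'\le\tfrac54P',\qquad\Psi_k'\le\frac{\Psi_k}{4\sigma(1-\sigma)}\quad\text{for all }k.\tag{10}$$
*In particular, if no player's initial market share exceeds $\frac12$, then no stage loss increases.*

*Proof:* Multiply (7) by $W_k$ and sum over the stages to obtain
$$P-P'+\sum_i\psi(\rho_i)\sum_kM'_{i,k}\Delta_{i,k}\le\eta P'.$$
The double sum is nonnegative by Lemma 2, which proves the first bound. Lemma 3 gives $\theta_k\le1/\kappa$, which is the second. ∎

These bounds require only the market shares observed before the expansion. They hold however large the expansion is, even if it creates new dominant players.

## IV. Blotto and Receding Horizon Games

### A. Blotto games with lossy Tullock contests

In the Blotto game of [1], we have $m=1$, $\phi_{i,k}=x_{i,k}$, $\sum_kx_{i,k}=R_i$ and $C_i=\sum_k\beta_kx_{i,k}$, with arbitrary $\beta_k\in\mathbb R$. If all $\beta_k$ are equal, its equilibria are those of the cost-free budget game, so Theorem 1 applies. We now locate the paradox for arbitrary $\beta_k$ and bound it in terms of the budgets alone.

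Let $N\ge2$, $R_1\ge\dots\ge R_N\ge0$ and $R_1>0$. The decreasing rearrangement of the new budgets still dominates the old ones, and relabeling players does not change the stage totals. We therefore assume $R_1'\ge\dots\ge R_N'$ as well.

At a NE there are multipliers $\nu_i$ such that $M_{i,k}-\beta_k\le\nu_i$, with equality when $x_{i,k}>0$. Writing $p_k=W_k/t_k-\beta_k$, this reads
$$x_{i,k}=\frac{t_k^2}{W_k}(p_k-\nu_i)_+.\tag{11}$$
For $R_i=0$, we take $\nu_i=\max_kp_k$. Summing (11) over $k$ shows that $\nu_1\le\dots\le\nu_N$, and hence $x_{1,k}\ge\dots\ge x_{N,k}$. With $Y_k=\Phi_k-x_{1,k}$, we also have $M_{1,k}=W_k(Y_k+\varepsilon_k)/t_k^2$.

This ordering and the first step of the next proof follow the analysis of parallel links by Orda, Rom and Shimkin [14]. Their comparison argument fails for player 1, whose marginal payoff can increase with rival participation. We overcome this by treating the two largest players together.

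**Theorem 2 (Location of the paradox).** *Consider a supply expansion of a Blotto game, and suppose that $\mathcal S=\{k\mid\Psi'_k>\Psi_k\}$ is nonempty. Then only player 1 was initially active at the stages in $\mathcal S$. Moreover, $\nu_1'>\nu_1$ and $\sum_{i\ge2}R_i'>\sum_{i\ge2}R_i$.*

Thus a contested stage never suffers, and enlarging only the largest budget harms no stage.

*Proof:* Write $\Delta_i(\mathcal A)=\sum_{k\in\mathcal A}\Delta_{i,k}$, so that $\Delta_i(\mathbb Z_K)\ge0$. The optimality conditions imply
$$\begin{aligned}x'_{i,k}>0&\ \Rightarrow\ \nu_i'-\nu_i\le M'_{i,k}-M_{i,k},\\ x_{i,k}>0&\ \Rightarrow\ \nu_i'-\nu_i\ge M'_{i,k}-M_{i,k}.\end{aligned}\tag{12}$$
We have $M_{i,k}=W_kG(t_k,x_{i,k})$ for $G(t,y)=(t-y)/t^2$. Since $\partial G/\partial t=(2y-t)/t^3$,
$$G(\tilde t,\tilde y)<G(t,y)\quad\text{whenever }\tilde t\ge t\ge2y\text{ and }\tilde y>y.\tag{13}$$
In both equilibria, the condition $t_k\ge2y$ holds for $y=x_{i,k}$ with $i\ge2$, and for $y=(x_{1,k}+x_{2,k})/2$. In the latter case, $W_kG(t_k,y)=(M_{1,k}+M_{2,k})/2$.

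*Step 1.* For $i\ge2$, (12) and (13) give two implications:

- (a) if $\Delta_{i,k}>0$ for some $k\notin\mathcal S$, then $\nu_i'<\nu_i$;
- (b) if $\Delta_{i,k}<0$ for some $k\in\mathcal S$, then $\nu_i'>\nu_i$.

If $\Delta_i(\mathcal S)<0$, both would apply. Hence $\Delta_i(\mathcal S)\ge0$ for all $i\ge2$, so some $k\in\mathcal S$ has $Y_k'\ge Y_k$. At that stage, $x_{1,k}>0$ and $M'_{1,k}>M_{1,k}$, which gives $\nu_1'>\nu_1$. By (12) and the formula for $M_{1,k}$, it follows that
$$Y_k'>Y_k\quad\text{for every }k\notin\mathcal S\text{ with }\Phi_k'>0.\tag{14}$$

*Step 2.* Since $\sum_i\Delta_i(\mathcal S)<0$, Step 1 gives $\Delta_1(\mathcal S)+\Delta_2(\mathcal S)<0$. Thus some $l\notin\mathcal S$ has $\Delta_{1,l}+\Delta_{2,l}>0$. By (14), players 1 and 2 are both active at $l$ after the expansion. Applying (13) to their average allocation and then (12) yields
$$\nu_1'+\nu_2'<\nu_1+\nu_2.\tag{15}$$

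*Step 3.* Let $\mathcal S_2=\{k\in\mathcal S\mid x_{2,k}>0\}$. If some $k\in\mathcal S_2$ had $\Delta_{1,k}+\Delta_{2,k}<0$, then (12) and (13) would contradict (15). Hence $\Delta_1(\mathcal S_2)+\Delta_2(\mathcal S_2)\ge0$.

Suppose that $\Delta_i(\mathcal S_2)<0$ for some $i\ge3$. Then $\nu_i'>\nu_i$ by (b), and $\Delta_{i,k}>0$ for some $k\notin\mathcal S_2$. By (a), $k\in\mathcal S\setminus\mathcal S_2$. At this stage, only player 1 is active before the expansion, while players $1$, $2$ and $i$ are active afterwards. Therefore
$$M'_{1,k}+M'_{2,k}\ge\frac{W_k}{t_k'}+\frac{W_k\varepsilon_k}{(t_k')^2}>M'_{i,k}+M_{1,k}.$$
This gives $\nu_1'+\nu_2'>\nu_i'+\nu_1>\nu_2+\nu_1$, contradicting (15).

We conclude that $\sum_i\Delta_i(\mathcal S_2)\ge0$. Total participation falls at every stage in $\mathcal S_2$, so $\mathcal S_2$ is empty. Finally, (14) now gives $Y'_k\ge Y_k$ for all $k$, strictly at $l$. Summing over $k$ proves the last claim. ∎

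For the quantitative result, let
$$\delta=\frac{R_2+\dots+R_N}{R_1},\qquad L=\mathrm{Welf}-\mathrm{Welf}'-\Bigl(\max_k\beta_k\Bigr)\sum_i(R_i'-R_i).$$
Thus $L$ is the fall in welfare beyond the cost of running the new resources at the most expensive stage. If all $\beta_k$ are equal, then $L=P-P'$.

**Theorem 3 (Budget bound).** *For every supply expansion of a Blotto game,*
$$L\le\tfrac14\bigl(1-\sqrt\delta\bigr)_+^2\,P'.\tag{16}$$
*In particular, with equal stage costs, the paradox requires one player to own initially more than half of all resources.*

*Proof:* Adding a constant to all $\beta_k$ changes neither the equilibria nor $L$, so assume $\max_k\beta_k=0$. The stage welfare $f_k=P_k-\beta_k\Phi_k$ is then increasing and concave in $\Phi_k$, with slope
$$\mu_k=W_k\varepsilon_k/t_k^2-\beta_k\in(0,\nu_1].$$
We have $L=\sum_k(f_k-f_k')$, and we may suppose $L>0$. Then $\mathcal S\ne\emptyset$, and Theorem 2 applies. After rescaling all $W_k$ and $\beta_k$, assume $\nu_1<\nu_1'=1$.

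For $k\in\mathcal S$, concavity and $\Phi_k=x_{1,k}$ give $f_k-f_k'\le\mu_k'(\Phi_k-\Phi_k')\le-\Delta_{1,k}$. For $k\notin\mathcal S$, we have $f_k\le f_k'$. Since $\Delta_1(\mathbb Z_K)\ge0$, we obtain
$$L\le\sum_{k\in\mathcal S}x_{1,k},\qquad L\le\sum_{k\notin\mathcal S}(\Delta_{1,k}+f_k-f_k').\tag{17}$$

*Step 1: a bound in terms of $\bar p=\max_kp_k$.* Consider a positive term of the last sum. Then $\Delta_{1,k}>0$, so $\omega=1+\beta_k$ satisfies $M_{1,k}<\omega=M'_{1,k}\le1$. Put $v=t_k/W_k$, $v'=t'_k/W_k\ge v$ and $Q=v'(1-v')-v(1-v)$. From $x_{1,k}=t_k-M_{1,k}t_k^2/W_k$ and its primed version, we get
$$\Delta_{1,k}+f_k-f_k'\le\omega W_kQ-(P_k'-P_k).$$
Hence $Q>0$, which forces $v<\frac12$. Also, $Q\le v'-v$, so $P_k'-P_k=\Psi_k'(v'-v)/v\ge\Psi_k'Q$. The term is therefore at most $P_k'Q\le P_k'(\frac12-v)^2$. Since $v\ge1/\bar p$, this proves $L\le(\frac12-1/\bar p)_+^2P'$. We can thus write
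$$L=\tfrac14(1-\zeta)^2P'\quad\text{with}\quad2/\bar p\le\zeta<1.$$
It remains to prove $\delta\le\zeta^2$.

*Step 2: a bound on the rivals' resources.* At every stage with $Y_k>0$, we have $p_k>\nu_2$ and
$$g_k:=\nu_1-\mu_k=\frac{W_kY_k}{t_k^2}=\sum_{i\ge2}(p_k-\nu_i)_+.$$
Fix such a stage, and let $l$ attain $\bar p$. Then $Y_l>0$ as well, and $\mu_k\ge\mu_k-\mu_l=g_l-g_k\ge\bar p-p_k$. Since $\mu_k\le1-g_k$, the number $h=p_k-\mu_k=W_k\Phi_k/t_k^2$ satisfies
$$h\ge\bar p-2\mu_k\ge2g_k+\frac{2(1-\zeta)}\zeta.$$
Put $w=g_k/h=Y_k/\Phi_k$. Using $g_k\le1$, we obtain
$$w\le\frac\zeta2,\qquad h(1-2w)\ge\frac{2(1-\zeta)}\zeta.\tag{18}$$
The concave quadratic $q(w)=\bigl((1+\zeta^2)w-\zeta^2\bigr)(1-2w)$ has slope $(1-\zeta)(1-\zeta+2\zeta^2)>0$ at $\zeta/2$. Hence $q(w)\le q(\zeta/2)=\zeta(1-\zeta)^3/2$. Divide by $1-2w$, apply (18) and multiply by $\Phi_k$ to get
$$Y_k-\zeta^2x_{1,k}\le\tfrac14\zeta^2(1-\zeta)^2h\Phi_k.$$
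By Theorem 2, $k\notin\mathcal S$, so $h\Phi_k\le P_k\le P_k'$. Summing over the stages with $Y_k>0$ and using (17) gives
$$\delta R_1\le\zeta^2\Bigl(R_1-\sum_{k\in\mathcal S}x_{1,k}\Bigr)+\zeta^2L\le\zeta^2R_1.\qquad∎$$

### B. Receding Horizon games with lossy Tullock contests

When stages are time intervals, one vehicle serves several of them, and a single budget constraint no longer describes the feasible set. We retain only its proportionality to the fleet size.

**Definition 3 (Scalable game).** A game is scalable if all $\phi_{i,k}$ are linear and $\mathcal X_i=R_i\hat{\mathcal X}_i$ for fixed nonempty compact convex sets $\hat{\mathcal X}_i$. The cost vectors $c_i$ are arbitrary and fixed.

In the affine Receding Horizon games of [1], the state of player $i$ follows $y_{i,k+1}=A_iy_{i,k}+B_iu_{i,k}$ subject to $G_iy_{i,k}+H_iu_{i,k}\le d_{i,k}$, and participation is linear in $(y_{i,k},u_{i,k})$. With linear costs, the open-loop game is scalable whenever $y_{i,0}$ and $d_{i,k}$ are proportional to $R_i$.

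**Theorem 4 (Coupled stages).** *For a supply expansion of a scalable game, let $\lambda_i=R_i/R_i'$, with $\lambda_i=0$ if $R_i=0$. Then*
$$\mathrm{Welf}-\mathrm{Welf}'-\sum_i(1-\lambda_i)C_i'\le\tfrac13P'.\tag{19}$$
*In particular, $P\le\frac43P'$ in the absence of costs.*

The subtracted sum is the new resources' proportional share of the costs.

*Proof:* Put $D_{i,k}=\lambda_i\phi'_{i,k}-\phi_{i,k}$ and $\Gamma_i=\lambda_iC_i'-C_i$. The left side of (19) equals $P-P'+\sum_i\Gamma_i$. If $\lambda_i>0$, then $\lambda_i\mathbf x_i'\in\mathcal X_i$ and $\mathbf x_i/\lambda_i\in\mathcal X_i'$, so Lemma 1 gives
$$\sum_kM_{i,k}D_{i,k}\le\Gamma_i\le\sum_kM'_{i,k}D_{i,k}.$$
If $\lambda_i=0$, all three terms vanish. In both cases,
$$3\Gamma_i\le\sum_k(4M'_{i,k}-M_{i,k})D_{i,k}.\tag{20}$$
Dropping indices, we claim that every player and stage satisfy
$$\frac{(4M'-M)D}{W}=\Bigl(4(1-a)-\frac{1-b}\theta\Bigr)(\lambda a-\theta b)\le b+4\theta(a-b).\tag{21}$$
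The right side minus the left side is affine in $\lambda\in[0,1]$. Its values at $\lambda=0$ and $\lambda=1$ are, respectively,
$$b^2+4\theta a(1-b)\qquad\text{and}\qquad(2a-b)^2+\frac{(2\theta-1)^2}{\theta}\,a(1-b).$$
Both are nonnegative, which proves (21). Summing over the players and using (3), we find at each stage that
$$\begin{aligned}3(a_0-b_0)+\sum_i\frac{(4M_i'-M_i)D_i}{W}&\le3(a_0-b_0)+1-b_0+4\theta(b_0-a_0)\\&=1-a_0-4(1-\theta)^2b_0\le1-a_0.\end{aligned}$$
Multiplying by $W_k$, summing over $k$ and applying (20) gives (19). ∎

## V. Worst-Case Instances

### A. Sharpness of the bounds

**Proposition 1.** *For every initial budget vector with $N\ge2$ and $\delta<1$, there is a sequence of cost-free two-stage Blotto games with supply expansions such that*
$$\sigma\to1-\tfrac12\sqrt\delta,\qquad P/P'\to1+\tfrac14\bigl(1-\sqrt\delta\bigr)^2.$$
*Hence (16) and the bound on $P$ in (10) are sharp, and $\delta=0$ gives $\frac54$.*

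*Proof:* Choose units with $R_1=\frac14$, and add $(1-\delta)/4$ to $R_2$. The rivals then own $\frac14$ in total. For large $n$, let
$$\alpha_n=\frac{1/4+1/n}{(1/2+1/n)^2},\qquad(W_0,W_1)=(1,\alpha_nn),\qquad(\varepsilon_0,\varepsilon_1)=(1/n,n).$$
The marginal payoffs at stage 1 are at most $\alpha_n<1$, and they tend to 1 uniformly over feasible allocations.

After the expansion, placing all resources at stage 0 gives every player a marginal payoff of at least $\alpha_n$ there. This is therefore a NE, and $P'\to1$.

Before the expansion, place all rivals at stage 0 and let player 1 respond optimally. Its marginal payoff there is $M_{1,0}=(\delta/4+1/n)/t_0^2$. For large $n$, this exceeds 1 at $x_{1,0}=0$, while at $x_{1,0}=\frac14$ it tends to $4\delta/(1+\delta)^2<1$. The best response is thus interior, and $M_{1,0}\to1$. It follows that
$$t_0\to\tfrac12\sqrt\delta,\qquad s_{1,0}=1-M_{1,0}t_0\to1-\tfrac12\sqrt\delta,\qquad x_{1,1}\to\tfrac14\bigl(1-\sqrt\delta\bigr)^2.$$
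Every rival has $M_{i,0}\ge s_{1,0}/t_0>1$ for large $n$, so this is a NE. Finally, $t_0^2\ge1/(nM_{1,0})$ gives $\Psi_0=1/(nt_0)\to0$, while $s_{1,1}\to0$ and $P_1-x_{1,1}\to0$. ∎

**Remark 1.** The restriction on costs in Theorem 1 cannot be dropped. In the construction above, take $\beta_0=0$, $\beta_1=\beta>0$ and $W_1=(\alpha_n+\beta)n$. The marginal payoffs at stage 1, net of costs, retain the properties used in the proof. Hence $P/P'\to1+\frac14(1+\beta)(1-\sqrt\delta)^2$, which is unbounded in $\beta$. This is why Theorems 3 and 4 are stated for welfare.

**Proposition 2.** *For every $\sigma\in(\frac12,1)$, the bound on the stage losses in (10) is sharp among cost-free budget games.*

*Proof:* Take $n$ leaders, $n$ entrants and stages $0,\dots,n$. Leader $j$ has access to stages $0$ and $j$, and entrant $j$ only to stage $j$. Participation equals allocation at accessible stages. With $\chi=\sigma(1+1/n)$, set
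$$W_0=\frac{\sigma(1-\sigma)}n,\qquad\varepsilon_0=4\chi W_0,\qquad W_j=1,\qquad\varepsilon_j=1-\sigma\quad(j\ge1).$$
Initially, each leader places $\sigma$ at its own stage, where its marginal payoff is $1-\sigma$. It also places $y$ at stage 0, with $y$ chosen to make its marginal payoff there equal to $1-\sigma$. Such a $y>0$ exists for large $n$, because $W_0/\varepsilon_0=1/(4\chi)>1-\sigma$. This is a NE for leader budgets $\sigma+y$, and its largest share is $\sigma$. Moreover, $y\le t_0\le W_0/(1-\sigma)=\sigma/n$.

Now raise each leader's budget to $\chi$, and give each entrant $\chi-(1-\sigma)$. Placing everything at stages $1,\dots,n$ is a NE, since each leader has marginal payoff $1/(4\chi)$ at both of its stages. The initial shares at stage 0 are at most $1/n$, so (2) gives
$$\frac{\Psi_0'}{\Psi_0}=\frac{t_0}{\varepsilon_0}\ge\frac{1-1/n}{4\chi(1-\sigma)}\to\frac1{4\sigma(1-\sigma)}.\qquad∎$$

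**Proposition 3.** *There is a sequence of cost-free, scalable, open-loop affine Receding Horizon games with three stages, and supply expansions of them, such that $P/P'\to\frac43$ while all players' market shares tend to zero.*

*Proof:* Let a fleet's state $(y^1,y^2,y^3)$ move to $(0,\,y^1-u,\,y^2+u)$ under an input $0\le u\le y^1$, and let its participation be $u+y^3$. Take $n$ incumbents with initial state $(2/n,0,0)$. Their feasible participation vectors are $(u,u,2/n-u)$ with $0\le u\le2/n$. The expansion adds $n$ entrants with initial state $(0,0,1)$, whose participation is $(1,0,0)$. Set $W=(1,n,2)$ and $\varepsilon=(1/n,n,1/n)$.

Suppose that every incumbent chooses $u=X/n$, and let $F_n(X)=M_{i,0}+M_{i,1}-M_{i,2}$ for an incumbent $i$. By Lemma 1, this is a NE if $F_n(X)=0$, or if $X=0$ and $F_n(0)\le0$. All players' shares are at most $1/n$.

Before entry, $F_n(X)\to1/X+1-2/(2-X)$ on $(0,2)$, and this limit changes sign at $X=1$. Hence there are equilibria with $X\to1$ and $P\to1+1+2=4$. After entry, $F_n(X)\to1-2/(2-X)<0$ on $(0,2)$. Hence there are equilibria with $X\to0$ and $P'\to1+0+2=3$. ∎

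### B. Numerical illustration

Consider a center and a suburb with $W=(400,780)$, $\varepsilon=(1,780)$ and no costs. A monopolist with 99 vehicles chooses $(21,78)$, where both marginal payoffs equal $100/121$. It captures $P=4980/11\approx452.7$.

If a second company enters with 99 vehicles, both companies send their whole fleets to the center. Indeed, their marginal payoff there is $40000/39601$, which exceeds the value 1 in the empty suburb. The captured profit falls to $P'=79200/199\approx398.0$. The ratio $P/P'\approx1.14$ compares with the bound $146/121\approx1.21$ from Theorem 1.

The Blotto case study of [1] is much less exposed. Its fleets of 1000, 500 and 200 vehicles give $\delta=0.7$. By Theorem 3, every expansion of these fleets has $L\le0.0067P'$, whatever the demands, loss parameters and charging prices.

## VI. Conclusion

A loss that decreases with participation at every stage need not decrease with supply at equilibrium. Under budget constraints and stage-independent unit costs, the paradox requires a player with a majority share at some stage, and it costs at most a fifth of the captured profit. In Blotto games, the damage is confined to the stages that the largest player served alone. In cost-free scalable games with coupled stages, no dominant player is needed, and the sharp limit is a quarter. Our proofs do not cover participation-dependent $\varepsilon_k$, the demand-dependent charging prices of [1], or closed-loop operation with short horizons. The worst cases in these settings remain to be determined.
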